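# No-Regret Self-Play with Few Strategy Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimism has reduced the number of strategy updates that no-regret self-play needs to reach average regret $\varepsilon$ from order $\varepsilon^{-2}$, through the $\varepsilon^{-4/3}$ of stable-predictive CFR, to $\varepsilon^{-1}$. We determine how much further a polynomial-time solver can go in general-sum games. The solver is centralized, knows $\varepsilon$, and may hold each strategy profile as long as it likes. However, every player's cumulative regret must stay below $\varepsilon$ times the total duration *throughout* the play. Up to factors polynomial in the size of the game, $\log(1/\varepsilon)$ updates suffice in two-player games, including perfect-recall extensive-form games, and in polymatrix games. With any number of players and efficiently computable expected utilities, $\varepsilon^{-1/3}\log(1/\varepsilon)$ updates suffice, even to control all counterfactual regrets. Unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, the exponent $1/3$ is optimal already for three players. Under the same assumption, no two-player solver running in time polynomial in the game size and $\log(1/\varepsilon)$ achieves a smaller power of the logarithm.

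## 1 Introduction

Regret minimization in self-play is a standard way to compute equilibria of large games, and its cost is usually measured in strategy updates. *Counterfactual regret minimization* (CFR) needs order $\varepsilon^{-2}$ updates to reach average regret $\varepsilon$ (Zinkevich et al., 2007). Building on Syrgkanis et al. (2015), Farina, Kroer, Brown and Sandholm (2019) lowered this to $\varepsilon^{-4/3}$ in two-player zero-sum games, using *stable-predictive* regret minimizers. Later work reached $\tilde O(\varepsilon^{-1})$ in general-sum games (Daskalakis et al., 2021; Farina et al., 2022). Recent dynamics with constant regret remove the logarithms (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026; Ha and Luo, 2026), also for swap regret (Mai, 2026).

Constant regret does not settle how many updates are needed. Farina et al. (2019) point out that Discounted CFR often converges faster than the reciprocal of the iteration count. That algorithm gives later iterations more weight (Brown and Sandholm, 2019), and weights can also be chosen adaptively (Zhang et al., 2022). Giving an iterate weight $\tau$ amounts to holding it for $\tau$ rounds, which is the strongest form of stability. In the stable-predictive framework stability has a price: steps of size $\kappa$ put a term of order $1/\kappa$ in the regret bound. We ask how much of that price self-play has to pay. How few updates suffice if regret must be small at all times?

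We answer this question for centralized polynomial-time solvers that know the horizon $T$. The table gives the number of updates with which regret can be bounded independently of $T$ at every round. Factors polynomial in the size of the game are omitted.

| Games | Earlier dynamics | This paper | Impossible unless $\mathrm{PPAD}\subseteq\mathrm{FP}$ |
|---|---|---|---|
| Two-player or polymatrix | $T$ | $\log T$ | $(\log T)^{1-\mu}$, in time $\mathrm{polylog}(T)$ |
| Three or more players | $T$ | $T^{1/3}\log T$ | $T^{1/3-\mu}$, in time $\mathrm{poly}(T)$ |

Here $\mu>0$ is any constant. The upper bounds assume efficiently computable expected utilities. They cover external regret over sequence-form strategy spaces and internal regret over simplexes. The second also covers all counterfactual regrets of a perfect-recall game.

Our algorithms treat negative regret as a reserve. They choose profiles that increase a logarithmic potential of the reserve, and hold each profile for as long as the reserve permits. A suitable profile is an equilibrium of a local problem on an ellipsoid. With two players that problem is affine, and it reduces to finding a root of one univariate polynomial. With more players we linearize, at a cost that is cubic in the radius of the ellipsoid. The lower bound shows that this cost cannot be avoided: a PPAD-hard system of quadratic equations can be hidden in a tiny part of a three-player game in which almost no reserve can be built.

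Several ingredients come from earlier work. The choice of profile strengthens the condition of Blackwell (1956) and resembles a clairvoyant step (Piliouras et al., 2022). Logarithmic barriers for regret appear in Farina et al. (2022) and Anagnostides et al. (2022a). The Markov chain tree theorem was used to control stationary distributions by Chen and Peng (2020). Our recentering step is that of Roos and Vial (1992), our root-finding problem is a nonsymmetric trust-region equation (Moré and Sorensen, 1983), and linearized implicit steps were used for monotone problems by Monteiro and Svaiter (2012). Closest in spirit are Anagnostides et al. (2022b, 2025), who show that in two-player games one can find either an approximate Nash equilibrium or a strict coarse correlated equilibrium. The cost of cycling through a strict equilibrium depends on how strict it is, whereas our bounds contain no such parameter.

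The requirement of small regret at *all* times matters. The ellipsoid-against-hope method finds polynomially many profiles whose mixture has no regret at the end (Papadimitriou and Roughgarden, 2008; Huang and von Stengel, 2008; Jiang and Leyton-Brown, 2015). Playing them one after another can incur linear regret along the way. For the same reason, lower bounds based on the sparsity of the final mixture (Anagnostides, Kalavasis and Sandholm, 2025) cannot keep growing with $T$.

Our results concern what self-play can achieve in polynomial time, and they do not replace the dynamics cited above. Those dynamics are uncoupled, have much cheaper iterations, and often depend only logarithmically on the number of actions. Our lower bounds apply to centralized solvers, and hence to deterministic uncoupled dynamics as well.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\circ$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. Quotients and inequalities between vectors are entrywise. A vector is *positive* if all its entries are.

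## 2 Games and Regret Vectors

### 2.1 Sequence-Form Strategy Spaces

A game $\Gamma$ has $n$ players. Each faces a sequential decision process with perfect recall. A decision point $j$ has a set $A_j$ of at least two actions and a parent sequence $p_j$. The strategy space of player $i$ is
$$X_i=\Big\{x\ge0:\ x[\varnothing]=1,\ \sum_{a\in A_j}x[ja]=x[p_j]\ \text{ for all decision points } j \text{ of } i\Big\}.$$
A simplex is the case of one decision point. A *profile* is an element of $X=\prod_iX_i$.

Each utility $u_i:X\to[0,1]$ is affine in each player's strategy. We write $u_i(y,x_{-i})=\langle F_i(x),y\rangle$, where the gradient $F_i$ does not depend on $x_i$. Let $|\Gamma|$ be the length of the description of the game, including the decision processes. We assume that $F=(F_i)_i$ can be evaluated exactly in polynomial time at rational profiles.

The game is *pairwise* if $F$ is affine. Two-player games in normal or extensive form are pairwise, and so are polymatrix games.

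### 2.2 Notation for Regret

We treat two notions of regret together. Each is described by a cone $C_i$ of weighted deviations, a normalizing vector $e_i$, and a regret vector $r_i(y,f)$ for playing $y$ against the gradient $f$.

- *External regret.* $C_i$ is the cone generated by $X_i$, the vector $e_i$ is the indicator of $\varnothing$, and $r_i(y,f)=f-\langle f,y\rangle e_i$.
- *Internal regret.* Every $X_i$ is a simplex on at most $A$ actions, and we drop the coordinate $\varnothing$. The cone $C_i$ is the nonnegative orthant indexed by ordered pairs of distinct actions, $e_i=\mathbf 1$, and $r_i(y,f)[a,b]=y[a]\,(f[b]-f[a])$.

Concatenating over the players gives $C\subseteq\mathbb R^m$, $e$ and $r(y,f)$. The dimension $m$ is the total number of sequences, or of ordered action pairs. We write $r(x)=r(x,F(x))$.

Let $L$ be the span of $C$, so that $C=L\cap\mathbb R^m_{\ge0}$. For $\zeta\in C$ put $|\zeta|=\langle\zeta,e\rangle$. Every entry of $\zeta$ is at most $|\zeta|$. Finally, let
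$$\|g\|_C=\max\{|\langle\zeta,g\rangle|:\ \zeta\in C,\ |\zeta|=1\}.$$
Then $\|e\|_C=1$, and $\|r(x)\|_C\le1$ for every profile $x$.

## 3 No-Regret Schedules

**Definition 1.** A *schedule* of *length* $K$ is a sequence of profiles $x^1,\dots,x^K$ with weights $\tau_1,\dots,\tau_K\ge0$. Its *duration* is $\sum_k\tau_k$, which is required to be positive. Its *peak regret* is
$$\max_{0\le k\le K}\ \max_{\zeta\in C,\,|\zeta|=1}\Big\langle\zeta,\sum_{l\le k}\tau_l\,r(x^l)\Big\rangle .$$
It is an *$\varepsilon$-schedule* if its peak regret is at most $\varepsilon$ times its duration.

The inner maximum is the largest regret of any player after $k$ profiles. By convexity, the peak regret also bounds the regret while a profile is being held. A dynamic whose regret is at most $R$ in each of its first $T$ rounds produces an $(R/T)$-schedule of length $T$.

The definition differs from stable-predictivity in two ways.

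- A stable-predictive minimizer may take a small step in every round. A short schedule takes no step in most rounds. Holding every iterate equally long does not help, since this scales regret and duration by the same factor.
- Stable-predictivity is a guarantee against arbitrary losses, while a schedule concerns one fixed game. Against an adversary, bounded regret with few switches is impossible (see Altschuler and Talwar, 2018).

Our results are the following, for rational $\varepsilon\in(0,1/2]$. All algorithms are deterministic.

**Theorem 1.** *For pairwise games, an $\varepsilon$-schedule can be computed in time $\mathrm{poly}(|\Gamma|,\log(1/\varepsilon))$. Its length is $O(m\log(m/\varepsilon))$ for external regret and $O(Am\log(m/\varepsilon))$ for internal regret.*

**Theorem 2.** *For all games of Section 2, an $\varepsilon$-schedule can be computed in time $\mathrm{poly}(|\Gamma|,1/\varepsilon)$. Its length is $O(nm^2\varepsilon^{-1/3}\log(m/\varepsilon))$ for external regret. For internal regret the bound has an additional factor $\sqrt A$.*

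**Theorem 3.** *Fix constants $B,\mu>0$ and either notion of regret. Each of the following implies $\mathrm{PPAD}\subseteq\mathrm{FP}$:*

1. *an algorithm that computes $\varepsilon$-schedules of length at most $|\Gamma|^B(\log(1/\varepsilon))^{1-\mu}$ for two-player normal-form games in time $\mathrm{poly}(|\Gamma|,\log(1/\varepsilon))$;*
2. *an algorithm that computes $\varepsilon$-schedules of length at most $|\Gamma|^B\varepsilon^{-1/3+\mu}$ for three-player normal-form games in time $\mathrm{poly}(|\Gamma|,1/\varepsilon)$.*

### 3.1 Example: Shapley's Game

Consider rock-paper-scissors with utility $1$ for a win and $0$ otherwise. Play each of the six pure profiles without a tie for time $\tau$. Each player earns $3\tau$, while a fixed action would earn $2\tau$. So every external regret falls by $\tau$ over the cycle, and it rises by at most $2\tau$ within it.

Use $\tau=(3/2)^k$ in cycle $k=0,1,\dots$. The earlier cycles have then built a reserve of $2\tau-2$. The peak regret is at most $2$, and the duration is exponential in the length.

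In a two-player zero-sum game the players cannot both build such a reserve, but a Nash equilibrium is easy to compute and is a schedule of length one. The difficulty lies in the games between these extremes.

### 3.2 Relationship with Equilibria and Repeated Play

The weighted mixture of the profiles in an $\varepsilon$-schedule is an $\varepsilon$-coarse correlated equilibrium in the external case. In the internal case it violates each correlated equilibrium constraint by at most $\varepsilon$. Theorem 1 thus gives linear convergence in the number of updates, at a rate that depends only on the dimensions of the game. Its algorithm does not use the ellipsoid method.

A schedule with integer weights is a play of the repeated game. Integrality costs little, as we prove in Appendix A.

**Lemma 1.** *Given a rational schedule of integer duration, one can round its weights to integers in polynomial time, preserving the duration and increasing the peak regret by at most $m+1$.*

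## 4 Regret Minimization as Building a Reserve

Fix an integer $T\ge2$. We will construct a schedule of duration $T$ and peak regret at most $2$. Taking $T=\lceil2/\varepsilon\rceil$ then gives an $\varepsilon$-schedule.

Choose $\xi^0\in C$ with $\xi^0\ge m\mathbf 1$ and $|\xi^0|=m^2$. For internal regret take $\xi^0=m\mathbf 1$. For external regret pick, for each sequence, a pure strategy of its owner that plays it, add these vectors, and multiply by $m$. Put
$$g(x)=\frac eT-r(x).$$
The *reserve* after $k$ profiles is
$$S=\frac{\mathbf 1}{\xi^0}+\sum_{l\le k}\tau_l\,g(x^l).$$
Write $s\equiv S$ if $s-S\in L^\perp$. We call $S$ *safe* if $S\equiv s$ for some positive $s$, and in that case define
$$\Phi(S)=\sup\Big\{\sum_\sigma\log(\xi^0_\sigma s_\sigma):\ s>0,\ s\equiv S\Big\}.$$
The initial reserve is safe and has $\Phi\ge0$.

**Lemma 2.** *If the reserve $S$ is safe at elapsed time $t\le T$, then every player's regret at that time is at most $2$, and $\Phi(S)\le m\log(1+2mT)$.*

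*Proof.* Let $s\equiv S$ be positive, and let $\zeta\in C$ have $|\zeta|=1$. Then $\langle\zeta,S\rangle=\langle\zeta,s\rangle\ge0$. So the regret against $\zeta$ is at most $\langle\zeta,\mathbf 1/\xi^0\rangle+t/T\le2$. Also $\langle\xi^0,s\rangle=\langle\xi^0,S\rangle\le m+2m^2T$, and the second claim follows from concavity of the logarithm. ∎

For a positive $\xi\in C$, let $V_\xi=\{w:\xi\circ w\in L\}$. This subspace contains $\mathbf 1$, and its orthogonal complement is $\xi\circ L^\perp$. Let $[h]_\xi$ be the orthogonal projection of $\xi\circ h$ onto $V_\xi$, and let $\|h\|_\xi=\|[h]_\xi\|$. Then
$$\langle w,[h]_\xi\rangle=\langle\xi\circ w,h\rangle\quad(w\in V_\xi),\qquad \|h\|_\xi=\min_{h'\equiv h}\|\xi\circ h'\|. \tag{1}$$
We also have
$$|\langle\xi,h\rangle|\le|\xi|\,\|h\|_C,\qquad \|h\|_\xi\le|\xi|\,\|h\|_C. \tag{2}$$
For the second inequality, take a unit vector $w\in V_\xi$ and write $\xi\circ w$ as the difference of the vectors $\frac12\xi\circ(\mathbf 1\pm w)$. Both lie in $C$, and their sum is $\xi$.

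We call a positive $\xi\in C$ a *$\delta$-center* of $S$ if $\|S-\mathbf 1/\xi\|_\xi\le\delta$.

**Lemma 3.** *Let $\xi$ be a $\delta$-center of $S$ with $\delta\le1/2$, and put $z=[S]_\xi-\mathbf 1$.*

1. *If $\delta+\|h\|_\xi\le1/2$, then $S+h$ is safe, $\xi$ is a $\frac12$-center of $S+h$, and*
$$\Phi(S+h)\ge\Phi(S)+\langle\xi,h\rangle-(\delta+\|h\|_\xi)^2.$$
2. *The Newton iterate $\xi\circ(\mathbf 1-z)$ is a $\delta^2$-center of $S$.*

*Proof.* We have $z\in V_\xi$ and $\|z\|\le\delta$. Put $D=\sum_\sigma\log(\xi^0_\sigma/\xi_\sigma)$. For any positive $s\equiv S$, the inequality $\log y\le y-1$ gives $\sum_\sigma\log(\xi_\sigma s_\sigma)\le\langle\xi,S\rangle-m=\langle\mathbf 1,z\rangle$. Hence
$$\Phi(S)\le D+\langle\mathbf 1,z\rangle. \tag{3}$$
Let $v=[h]_\xi$. Then $\|z+v\|\le1/2$, which is the claim about the center. Moreover $S+h\equiv(\mathbf 1+z+v)/\xi>0$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
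$$\Phi(S+h)\ge D+\langle\mathbf 1,z+v\rangle-\|z+v\|^2.$$
Together with (3) and $\langle\mathbf 1,v\rangle=\langle\xi,h\rangle$, this proves part 1.

For part 2, the vector $\xi'=\xi\circ(\mathbf 1-z)$ is positive and lies in $L$. Since $S\equiv(\mathbf 1+z)/\xi$, equation (1) gives
$$\|S-\mathbf 1/\xi'\|_{\xi'}\le\|(\mathbf 1-z)\circ(\mathbf 1+z)-\mathbf 1\|\le\delta^2.\qquad∎$$

## 5 Self-Play with Few Updates

By Lemmas 2 and 3, we need profiles for which $\langle\xi,g(x)\rangle$ is large compared with $\|g(x)\|_\xi$. Blackwell's condition would only make the first quantity nonnegative.

Let $\rho_0=1/2$ for external regret and $\rho_0=1/(2\lceil\sqrt A\rceil)$ for internal regret. Set
$$\gamma=\begin{cases}1&\text{for Theorem 1,}\\ 1/(4n\lceil T^{1/3}\rceil)&\text{for Theorem 2,}\end{cases}\qquad \rho=\gamma\rho_0,\qquad\theta=\frac\rho2,\qquad\delta=\frac\theta{16}.$$

### 5.1 Choice of the Profile

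We first give coordinates in which the gain of a profile is an inner product.

**Lemma 4.** *Given a positive rational $\xi\in C$, one can compute in polynomial time an affine map $w\mapsto x(w)$ on $V_\xi$ with the following properties. Let $c=x(0)$, let $f$ be any vector of gradients, and let $G=[r(c,f)]_\xi$. If $\|w\|\le\rho_0$, then $x(w)\in X$ and*
$$-\langle\xi,r(x(w),f)\rangle=\langle w,G\rangle,\qquad\|r(x(w),f)\|_\xi\le2\|G\|.$$

*Proof.* All objects decompose over the players, so it suffices to treat one player.

*External regret.* Put $c=\xi/\xi[\varnothing]$ and $x=x(w)=c\circ(\mathbf 1+w-w[\varnothing]\mathbf 1)$. This vector lies in $L$, is nonnegative, and has $x[\varnothing]=1$, so it is a strategy. By (1),
$$\langle w,G\rangle=\langle\xi\circ w,f\rangle-\xi[\varnothing]w[\varnothing]\langle f,c\rangle=\xi[\varnothing]\langle f,x-c\rangle=-\langle\xi,r(x,f)\rangle.$$
It follows that $\xi\circ r(x,f)=\xi\circ r(c,f)-\langle w,G\rangle e$. Since $e$ is a unit vector, $\|r(x,f)\|_\xi\le(1+\|w\|)\|G\|$.

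*Internal regret.* Here $V_\xi$ is the whole space. Let $Q(\xi)$ be the matrix with off-diagonal entries $\xi[a,b]$ and zero row sums, so that $\langle\xi,r(y,f)\rangle=y^\top Q(\xi)f$. Let $\pi(\xi)$ be the unique distribution with $\pi(\xi)^\top Q(\xi)=0$. Put $c=\pi(\xi)$ and $x(w)=c+d$, where $d$ is the derivative of $\pi(\xi\circ(\mathbf 1+\lambda w))$ at $\lambda=0$. Differentiation gives
$$d^\top Q(\xi)=-c^\top Q(\xi\circ w),\qquad\langle\mathbf 1,d\rangle=0.$$
This linear system determines $d$. Multiplying its first equation by $f$ gives the claimed identity.

By the Markov chain tree theorem, $\pi(\xi)[a]$ is proportional to the sum, over spanning trees directed toward $a$, of the product of $\xi$ along the edges. The logarithmic derivative of each product is a sum of fewer than $A$ distinct entries of $w$, so its absolute value is at most $\sqrt A\|w\|$. The same bound holds for any sum of such products. Therefore $|d[a]|\le2\sqrt A\|w\|\,c[a]$, and $0\le x(w)\le2c$. So $x(w)$ is a strategy, and each entry of $\xi\circ r(x(w),f)$ is at most twice the corresponding entry of $G$ in absolute value. ∎

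Next we solve an affine equilibrium problem on a ball. No symmetry or monotonicity is needed.

**Lemma 5.** *Let $V$ be a subspace, let $b\in V$, and let $J$ be a square matrix with range in $V$. There is $w\in V$ with $\|w\|\le\rho$ and*
$$\langle w,b+Jw\rangle=\rho\,\|b+Jw\|.$$
*For rational data, such a $w$ can be approximated within $2^{-p}$ in time polynomial in $p$ and the size of the data.*

*Proof.* Consider the vector of rational functions $w(\lambda)=(\lambda I-J)^{-1}b$, with each entry in lowest terms. It tends to $0$ as $\lambda\to\infty$. By the Neumann series it lies in $V$ for large $\lambda$, and hence wherever it is defined. It satisfies $b+Jw(\lambda)=\lambda w(\lambda)$ wherever it is defined.

Let $\lambda^*$ be the largest nonnegative root of $\|w(\lambda)\|^2=\rho^2$, or $0$ if there is none. The norm tends to infinity at each real pole, so to the right of every real pole there is a root. Thus $w(\cdot)$ has no pole in $[\lambda^*,\infty)$, and $w=w(\lambda^*)$ has norm at most $\rho$ by continuity. Either $\lambda^*=0$ or $\|w\|=\rho$. In both cases $b+Jw=\lambda^*w$ gives the identity.

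The rational functions are obtained by Cramer's rule and polynomial gcds. Isolating a real root and evaluating them there to a given precision takes polynomial time (Basu et al., 2006). ∎

**Lemma 6.** *Given a positive rational $\xi\in C$, one can compute a rational profile $x$ with*
$$\langle\xi,g(x)\rangle>\theta\,\|g(x)\|_\xi>0$$
*in time polynomial in $|\Gamma|$, $\log T$ and the size of $\xi$.*

*Proof.* Take $x(\cdot)$ and $c$ from Lemma 4, and linearize the gradients at $c$:
$$\tilde F_i(x)=F_i(c)+\sum_{j\ne i}\big(F_i(x_j,c_{-j})-F_i(c)\big).$$
Let $G(w)=[r(c,F(x(w)))]_\xi$, and define $\tilde G(w)$ in the same way from $\tilde F$. The map $\tilde G:V_\xi\to V_\xi$ is affine, and polynomially many evaluations of $F$ determine it. Apply Lemma 5 to obtain $w$ with $\|w\|\le\rho$ and $\langle w,\tilde G(w)\rangle=\rho\|\tilde G(w)\|$. Abbreviate $x=x(w)$, $G=G(w)$ and $\tilde G=\tilde G(w)$.

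We claim that
$$2\rho\,\|G-\tilde G\|\le\frac{|\xi|}{4T}. \tag{4}$$
In a pairwise game $G=\tilde G$. In the setting of Theorem 2, we have $x=c+\gamma(y-c)$ for the profile $y=x(w/\gamma)$. Fix $q\in X_i$ and expand $u_i(q,x_{-i})$ in powers of $\gamma$. Each set of $k\ge1$ opponents contributes $\gamma^k$ times a mixed difference of utilities, whose absolute value is at most $2^{k-1}$. The terms of degree at most one sum to $\langle\tilde F_i(x),q\rangle$. Since $2n\gamma\le1$,
$$|\langle F_i(x)-\tilde F_i(x),q\rangle|\le\frac12\sum_{k\ge2}\frac{(2n\gamma)^k}{k!}\le2n^2\gamma^2.$$
Hence $\|r(c,F(x)-\tilde F(x))\|_C\le4n^2\gamma^2$. By (2), the left side of (4) is at most $4n^2\gamma^3|\xi|$, which proves the claim.

By (4), $\langle w,G\rangle\ge\rho\|G\|-|\xi|/(4T)$. Lemma 4 and (2) now give
$$\langle\xi,g(x)\rangle\ge\frac{3|\xi|}{4T}+\rho\|G\|,\qquad\|g(x)\|_\xi\le\frac{|\xi|}T+2\|G\|.$$
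Since $\theta=\rho/2\le1/4$,
$$\langle\xi,g(x)\rangle-\theta\|g(x)\|_\xi\ge\frac{|\xi|}{2T}. \tag{5}$$

Finally, replace $w$ by a rational $w'\in V_\xi$ with $\|w'\|\le\rho$ and $\|w'-w\|\le\rho_0/(8nT)$. Then $x(w')-x=(y'-c)/(8nT)$ for some profile $y'$. For $\zeta\in C$ with $|\zeta|=1$, the function $\langle\zeta,r(\cdot)\rangle$ is affine in each player's strategy and takes values in $[-1,1]$. Changing one player at a time gives $\|r(x(w'))-r(x)\|_C\le1/(4T)$. By (2), the left side of (5) remains positive at $x(w')$. The norm $\|g\|_\xi$ is then nonzero because $\langle\xi,g\rangle=\langle\mathbf 1,[g]_\xi\rangle$. ∎

### 5.2 Choice of the Weights

The schedule is built in *phases*, each computed from the current center $\xi$.

For Theorem 1, a phase consists of the single profile $x$ of Lemma 6. Its weight is a power of two $\tau$ with
$$\theta/8\le\tau\|g(x)\|_\xi\le\theta/4. \tag{6}$$
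Such a phase increases $\Phi$ by order $\theta^2$. In general games this would only give the exponent $2/3$. For Theorem 2 we instead combine several profiles whose effects on the reserve largely cancel, so that each can be held longer. We find them by the ellipsoid-against-hope argument.

**Lemma 7.** *Given a positive rational $\xi\in C$, one can compute in polynomial time at most $m+1$ profiles $x^k$ and weights $\tau_k\ge0$ such that $h=\sum_k\tau_kg(x^k)$ satisfies*
$$\sum_k\tau_k\|g(x^k)\|_\xi\le\frac14,\qquad\langle\xi,h\rangle-\frac12\|h\|_\xi\ge\frac\theta{32}.$$

*Proof.* Let $U=\{w\in V_\xi:\|w\|_\infty\le1/2\}$. Given a rational $w\in U$, apply Lemma 6 to $\xi'=\xi\circ(\mathbf 1+w)$ to obtain a profile $x$. Choose a power of two $\nu$ such that $v=\nu[g(x)]_\xi$ has norm in $[1/2,1]$. Since $\xi'\ge\xi/2$, equation (1) gives
$$\langle\mathbf 1+w,v\rangle=\nu\langle\xi',g(x)\rangle>\nu\theta\|g(x)\|_{\xi'}\ge\frac\theta2\|v\|\ge\frac\theta4.$$

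Run the ellipsoid method in $V_\xi$ (Grötschel et al., 1988), starting from a ball that contains $U$. Cut off a query point outside $U$ by a constraint of $U$. Cut off a query point in $U$ by the constraint $\langle\mathbf 1+\cdot\,,v\rangle\le\theta/4$ just constructed. Put $\lambda=\theta/(8\sqrt m)$. After polynomially many steps we have vectors $v_k=\nu_k[g(x^k)]_\xi$ such that
$$U'=\{w\in U:\langle\mathbf 1+w,v_k\rangle\le\theta/4\text{ for all }k\}$$
has smaller volume than a ball of radius $\lambda/2$ in $V_\xi$.

Suppose that some $w\in U$ had $\langle\mathbf 1+w,v_k\rangle\le\theta/8$ for all $k$. For every $w'\in V_\xi$ with $\|w'\|\le1/2$ we have $\|w'-w\|\le\sqrt m$, so $(1-\lambda)w+\lambda w'\in U'$. These points form a ball of radius $\lambda/2$, a contradiction.

By linear programming duality, we can therefore compute a convex combination $\bar v=\sum_kp_kv_k$ with $\langle\mathbf 1+w,\bar v\rangle\ge\theta/8$ for all $w\in U$. By Carathéodory's theorem we may take at most $m+1$ of the $p_k$ to be nonzero. Choosing $w=-\bar v/(2\|\bar v\|)$ gives $\langle\mathbf 1,\bar v\rangle-\|\bar v\|/2\ge\theta/8$. Set $\tau_k=p_k\nu_k/4$. Then $[h]_\xi=\bar v/4$, and both claims follow. ∎

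### 5.3 Proof of Correctness

The algorithm starts from $S=\mathbf 1/\xi^0$ and $\xi=\xi^0$, and repeats three steps.

1. Compute a phase from $\xi$, using (6) for Theorem 1 and Lemma 7 for Theorem 2.
2. Append the phase to the schedule and update $S$. If the duration reaches $T$, cut the phase at that moment and stop.
3. Apply Newton iterations until $\xi$ is a $\delta$-center of $S$.

*Proof of Theorems 1 and 2.* Inductively, $\xi$ is a $\delta$-center of $S$ at the start of each phase. Any initial part of the phase changes $S$ by a vector of $\xi$-norm at most $1/4$. By Lemma 3 the reserve stays safe and step 3 succeeds. By Lemma 2 the peak regret is at most $2$.

Let $h$ be the change of $S$ over a complete phase. For Theorem 1, put $\ell=\|h\|_\xi\in[\theta/8,\theta/4]$. By Lemmas 3 and 6, the potential increases by at least
$$\theta\ell-(\theta/16+\ell)^2\ge\theta^2/16.$$
The left side is concave in $\ell$, so it suffices to check this at the two endpoints. For Theorem 2, Lemmas 3 and 7 give an increase of at least
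$$\langle\xi,h\rangle-2\|h\|_\xi^2-2\delta^2\ \ge\ \langle\xi,h\rangle-\tfrac12\|h\|_\xi-2\delta^2\ \ge\ \theta/64.$$

The potential is initially nonnegative and never exceeds $m\log(1+2mT)$. The lengths of the two schedules are therefore at most
$$1+\frac{16m\log(1+2mT)}{\theta^2}\qquad\text{and}\qquad(m+1)\Big(1+\frac{64m\log(1+2mT)}{\theta}\Big).$$
Substituting $\theta$ and $T=\lceil2/\varepsilon\rceil$ gives the stated bounds. Appendix B shows how to round $\xi$ in step 3 so that all numbers have polynomial size. ∎

Applying Lemma 1 to these schedules gives the statement for repeated play.

**Corollary 1.** *For every $T\ge2$, one can compute a play of $T$ rounds in which every player's regret is at most $m+3$ after every round. For external regret, the profile changes $O(m\log(mT))$ times in pairwise games and $O(nm^2T^{1/3}\log(mT))$ times in general. For internal regret these bounds are multiplied by $A$ and $\sqrt A$, respectively.*

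The general bound also applies to the local regrets that CFR controls.

**Corollary 2.** *Consider an explicitly given perfect-recall extensive-form game with any number of players, payoffs in $[0,1]$, and $d$ sequences in total. In time $\mathrm{poly}(|\Gamma|,T)$ one can compute a play of $T$ rounds with $O(d^3T^{1/3}\log(dT))$ changes of behavioral profile, in which every counterfactual regret is $O(d)$ after every round.*

*Proof.* Make each information set $j$ a player with the simplex over $A_j$ as its strategy space and the counterfactual value at $j$ as its utility. This value lies in $[0,1]$ and is computed by a tree traversal. It is affine in each local strategy, because no path visits an information set twice. External regret in the new game is counterfactual regret in the original one. Apply Corollary 1 with $n,m=O(d)$. ∎

## 6 Lower Bounds

An $\varepsilon$-schedule for internal regret is an $A\varepsilon$-schedule for external regret. It therefore suffices to prove Theorem 3 for external regret. Throughout this section we scale schedules to have duration one.

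### 6.1 Two Players

*Proof of Theorem 3, part 1.* Let $t_k=\sum_{l\le k}\tau_l$. Suppose that $x^k$ is not an $\eta$-Nash equilibrium, so that some action gains more than $\eta$ against it. The earlier regret for that action is at least $-t_{k-1}$, so $\eta\tau_k\le\varepsilon+t_{k-1}$. Hence $\varepsilon+t_k\le(1+1/\eta)(\varepsilon+t_{k-1})$.

If no profile is an $\eta$-Nash equilibrium, it follows that $K\ge\log(1/\varepsilon)/\log(1+1/\eta)$. Finding an $\eta$-Nash equilibrium of a two-player game is PPAD-hard for inverse-polynomial $\eta$ (Chen et al., 2009). Take $\log(1/\varepsilon)$ to be a sufficiently large polynomial in $|\Gamma|$. The assumed algorithm then runs in polynomial time and returns a list containing such an equilibrium. ∎

### 6.2 Three Players

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance is a set of nodes, each of which is the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ subject to two kinds of gates.

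- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Let $\phi(\omega)=1/(1+\omega^2)$, applied entrywise to vectors. Put $\eta=10^{-11}$ and $M=10^9$.

**Lemma 8.** *Given an $N\times N$ matrix $W$ with integer entries in $[0,M]$, it is PPAD-hard to find $\alpha\in\mathbb Q^N$ with*
$$\|\alpha-\phi(W\alpha)\|_\infty\le\eta. \tag{7}$$

*Proof.* Use one coordinate for each node, together with some auxiliary coordinates. Read $\alpha_v\le10^{-10}$ as $0$, read $\alpha_v\ge1/2$ as $1$, and read anything else as $\bot$. Every solution of (7) satisfies $\alpha\ge-\eta\mathbf 1$. A coordinate $v$ reads as $1$ if $|(W\alpha)_v|\le1/2$, and as $0$ if $(W\alpha)_v\ge10^6/3$.

For a NOR gate with inputs $p,q$ and output $v$, set $(W\alpha)_v=10^6(\alpha_p+\alpha_q)$. Both requirements follow at once.

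For each output $v$ of a PURIFY gate with input $p$, add a coordinate $v'$ and set
$$(W\alpha)_{v'}=a\,\alpha_p,\qquad(W\alpha)_v=10^6\alpha_{v'}.$$
If $|\alpha_p|\le1/a$, then $\alpha_{v'}\ge1/3$ and $v$ reads as $0$. If $\alpha_p\ge10^4/a$, then $|\alpha_{v'}|\le2\cdot10^{-8}$ and $v$ reads as $1$. Take $a=10^5$ for the first output and $a=10^9$ for the second. Both outputs then copy an input in $\{0,1\}$. The first reads as $0$ whenever $\alpha_p\le10^{-5}$, and the second reads as $1$ whenever $\alpha_p\ge10^{-5}$. ∎

We now build a game from $W$. Player 1 controls $y_1,y_2,y_3\in\mathbb R^N$, player 2 controls $\alpha,\beta\in\mathbb R^N$, and player 3 controls $\omega\in\mathbb R^N$. Let $w_i$ be the vector of player $i$'s variables. Define a vector field $G$, with one entry per scalar variable, by
$$\begin{aligned}
G_{y_1}&=\alpha+\omega\circ\beta-\mathbf 1, &\qquad G_\alpha&=-y_1+\omega\circ y_2+W^\top y_3,\\
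G_{y_2}&=\beta-\omega\circ\alpha, & G_\beta&=-\omega\circ y_1-y_2,\\
G_{y_3}&=\omega-W\alpha, & G_\omega&=-y_3.
\end{aligned}$$
Let $G_i$ be the block belonging to player $i$, and put $U_i=\langle w_i,G_i\rangle$. The block $G_i$ does not depend on $w_i$ and is affine in each other player's variables. Put $H=N(2+NM)$.

**Lemma 9.** *For all real values of the variables:*

1. *$|U_1+U_2+U_3|\le H\|G\|_\infty$;*
2. *if $\|G\|_\infty\le\eta/3$, then $\alpha$ satisfies (7).*

*Proof.* All terms of degree two and three cancel in the sum, leaving $U_1+U_2+U_3=-\langle\mathbf 1,y_1\rangle$. For each coordinate $j$,
$$\begin{pmatrix}1&-\omega_j\\ \omega_j&1\end{pmatrix}\begin{pmatrix}y_{1,j}\\y_{2,j}\end{pmatrix}=-\begin{pmatrix}(G_\alpha+W^\top G_\omega)_j\\(G_\beta)_j\end{pmatrix}.$$
The matrix multiplies lengths by $(1+\omega_j^2)^{1/2}\ge1$. So $|y_{1,j}|\le(2+NM)\|G\|_\infty$, which proves part 1.

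Next, $(1+\omega_j^2)\alpha_j=1+(G_{y_1})_j-\omega_j(G_{y_2})_j$, so $|\alpha_j-\phi(\omega_j)|\le2\|G\|_\infty$. Since $\phi$ is $1$-Lipschitz and $\omega-W\alpha=G_{y_3}$, part 2 follows. ∎

Let $\Lambda\ge3H$ be an integer. Each player has two actions for each of its scalar variables. They set that variable to $\Lambda$ or $-\Lambda$, and all its other variables to zero. On pure profiles $\|G\|_\infty\le\Lambda^2+(M+2)\Lambda\le2\Lambda^2$. The utilities
$$u_i=\frac12+\frac{U_i}{4\Lambda^3}$$
therefore lie in $[0,1]$. They define a three-player normal-form game $\Gamma_\Lambda$ of size $\mathrm{poly}(N,\log\Lambda)$. Under a mixed profile, the expectation of $U_i$ is its value at the means of the variables.

**Lemma 10.** *Let $\varepsilon=\eta/(100\Lambda^3)$. Every $\varepsilon$-schedule for $\Gamma_\Lambda$ of length $K\le\Lambda/(3H)$ contains a profile whose mean value of $\alpha$ satisfies (7).*

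*Proof.* Let $G^k$ and $U_i^k$ be the values at the means under $x^k$. Measured in the utilities $U_i$, the peak regret is at most $R=4\Lambda^3\varepsilon=\eta/25$. The best fixed action of player $i$ against the first $k$ profiles earns $\Lambda\|\sum_{l\le k}\tau_lG^l_i\|_\infty$. Thus
$$\Lambda\Big\|\sum_{l\le k}\tau_lG_i^l\Big\|_\infty\le R+\sum_{l\le k}\tau_lU_i^l .$$
Summing over the players gives, for $0\le k\le K$,
$$\Lambda\Big\|\sum_{l\le k}\tau_lG^l\Big\|_\infty\le Z_k:=3R+\sum_{l\le k}\tau_l\,(U_1^l+U_2^l+U_3^l).$$
Applying this at $k-1$ and at $k$,
$$\Lambda\tau_k\|G^k\|_\infty\le Z_{k-1}+Z_k. \tag{8}$$
By (8) and part 1 of Lemma 9, $Z_k-Z_{k-1}\le(H/\Lambda)(Z_{k-1}+Z_k)$. Since $H/\Lambda\le1/3$, this gives $Z_k\le(1+3H/\Lambda)Z_{k-1}$. Hence $Z_k\le3Z_0=9R$ for every $k\le K$.

Suppose that no profile yields a solution of (7). By part 2 of Lemma 9, $\|G^k\|_\infty>\eta/3$ for all $k$. Then (8) gives $\tau_k\le54R/(\Lambda\eta)$, and
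$$1=\sum_k\tau_k\le\frac{\Lambda}{3H}\cdot\frac{54R}{\Lambda\eta}=\frac{18}{25H}<1,$$
a contradiction. ∎

*Proof of Theorem 3, part 2.* On $\Gamma_\Lambda$ and the $\varepsilon$ of Lemma 10, the assumed algorithm returns a schedule of length at most $\mathrm{poly}(N,\log\Lambda)\,\Lambda^{1-3\mu}$. If $\Lambda$ is a sufficiently large polynomial in $N$, this is at most $\Lambda/(3H)$, and the running time is polynomial in $N$. Testing (7) at every profile then solves the problem of Lemma 8. ∎

A play of $T$ rounds whose regret never exceeds $R$ is an $(R/T)$-schedule. So the same lower bounds hold in terms of $T$ whenever $R\le\mathrm{poly}(|\Gamma|)$. In a normal-form game, counterfactual regret is external regret. Hence, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, the exponent in Corollary 2 is also optimal for three or more players.

## 7 Conclusions

For a centralized polynomial-time solver, keeping regret bounded over a known horizon $T$ takes only $O(\log T)$ strategy updates in two-player and polymatrix games, and $O(T^{1/3}\log T)$ in general, up to factors polynomial in the size of the game. Both exponents are optimal in the sense of Theorem 3, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$. Under that assumption, the third player changes the cost of stability from logarithmic to polynomial. Neither the complexity of approximate Nash equilibria nor that of correlated equilibria shows this separation.

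Two questions remain open. The first is whether simple uncoupled learning rules can attain these bounds. The second concerns counterfactual regrets in two-player general-sum games. Corollary 2 controls them with $\tilde O(T^{1/3})$ updates, but the game between information sets need not be pairwise, and we do not know whether logarithmically many updates suffice.

## A Integer Weights

We prove Lemma 1 by the argument of Bárány and Grinberg (1981). Let $v_k=(r(x^k),1)\in\mathbb R^{m+1}$, and proceed in stages $k=1,\dots,K$.

In stage $k$, suppose that more than $m+1$ of the first $k$ weights are not integers. Their vectors $v_l$ are then linearly dependent. Move these weights along a dependence until the first of them reaches an integer, and repeat while possible. Each weight stays between its original floor and ceiling, and integer weights are never changed. After the last stage, round the remaining weights up or down while preserving their sum, which is an integer.

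At the end of stage $k$, the sum $\sum_{l\le k}\tau_lv_l$ has its original value. At most $m+1$ of its weights change afterwards, each by at most one in total. Since $\|r(x)\|_C\le1$, the regret after $k$ profiles changes by at most $m+1$.

There are at most $K$ moves. Each multiplies the common denominator of the weights by an integer of polynomial size, so the procedure takes polynomial time. ∎

## B Size of the Numbers

Let $S$ be the reserve at the end of a complete phase, so that $\Phi(S)\ge0$. Let $\xi$ be any $\frac12$-center of $S$, and put $s=[S]_\xi/\xi\equiv S$. Then $s\ge\mathbf 1/(2\xi)$ and $\xi^0_\sigma s_\sigma\le\langle\xi^0,S\rangle\le3m^2T$. Hence
$$\xi_\sigma/\xi^0_\sigma\ge1/(6m^2T)\quad\text{for all }\sigma.$$
By (3), $\sum_\sigma\log(\xi_\sigma/\xi^0_\sigma)\le\sqrt m/2$. Together these bounds give $|\log\xi_\sigma|=O(m\log(mT))$.

After each Newton iteration, approximate $\xi$ on a dyadic grid and project the result orthogonally onto the fixed rational subspace $L$. By the bounds above, a vector of size $\mathrm{poly}(m,\log T)$ achieves relative error at most $\delta/(8\sqrt m)$ in every entry. Since $\|\xi\circ s\|\le2\sqrt m$, equation (1) shows that this increases $\|S-\mathbf 1/\xi\|_\xi$ by at most $\delta/4$.

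A rounded iteration therefore turns a $\lambda$-center into a $(\lambda^2+\delta/4)$-center. For $\delta\le\lambda\le1/2$ we have $\lambda^2+\delta/4\le3\lambda/4$, so step 3 ends after $O(\log(1/\delta))$ iterations.

The profiles and weights of a complete phase are computed in polynomial time from $\xi$, $\Gamma$ and $T$ alone. Their sizes are thus bounded by a fixed polynomial in $|\Gamma|$ and $\log T$. The reserve is a sum of at most $K+1$ such terms. The total running time is therefore polynomial in $|\Gamma|$, $\log T$ and $K$. ∎
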